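\documentclass[10pt,aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fn}{\mathbb{F}_2^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\glist}{g_{\mathrm{list}}}

\begin{document}

\title{Sample-optimal graph-diagonal characterization over quantum networks\\ above, at, and below fidelity one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise on a graph state shared across a quantum network is summarized by the diagonal of the state in the graph basis.
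Wang \emph{et al.} showed that Bell sampling learns this diagonal to $\ell_2$ error $\eps$ from $\cO(n/\eps^4)$ copies of an $n$-qubit state of fidelity $F>1/2$.
Moreno, Elkouss, and Soeda recently obtained $\cO(1/(\gamma^2\eps^2))$ copies, where $\gamma=2F-1$.
In this work, we determine the optimal sample complexity, in the worst case over graphs, for nodes that measure two copies at a time.
Under the promise $F>1/2$ it is $\Theta(\eps^{-8/3})$, with no dependence on $n$.
More precisely, for $F$ between $1/4$ and $3/4$ it is $\Theta(1/(\gamma\eps^2))$ when $\gamma\ge\eps^{2/3}$, $\Theta(\eps^{-8/3})$ when $|\gamma|\le\eps^{2/3}$, and $\Theta(\gamma^2/\eps^4)$ when $\gamma\le-\eps^{2/3}$.
One nonadaptive protocol with polynomial-time post-processing attains all three rates, and the lower bounds hold for arbitrary adaptive local operations and classical communication.
The protocol combines Bell sampling with single-copy stabilizer measurements, although at the threshold either of these alone needs $\Omega(\eps^{-4})$ copies.
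\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many designs for quantum networks supply their clients with multipartite entanglement in the form of graph states~\cite{Hein04,Pirker18}.
The states that reach the clients are noisy, and the choice of a distillation or error-correction strategy depends on which errors are likely.
For a graph state, this information is contained in the diagonal of the density matrix in the graph basis.
The diagonal is the distribution of error syndromes, and it is all that remains of the state after a local twirl~\cite{Aschauer05}.
Since every copy spent on characterization is lost to applications, one would like to know how few copies are enough to learn it.

If all qubits were in one laboratory, one could measure in the graph basis and reach $\ell_2$ error $\eps$ with $\cO(1/\eps^2)$ copies.
In a network, that measurement requires entangling gates between distant nodes.
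Two other tools need only local operations and classical communication (LOCC).
The first is the measurement of a random stabilizer element on a single copy, which underlies direct fidelity estimation~\cite{Flammia11,daSilva11}.
The second is Bell sampling on two copies~\cite{Montanaro17,Hangleiter24}, which estimates the squares of all Pauli expectation values at once.
Extracting square roots leads to the $\eps^{-4}$ scaling familiar from Pauli shadow tomography~\cite{Huang21,Chen24,King25}.

Wang \emph{et al.}~\cite{Wang25} applied the second tool to the graph diagonal in their protocol Bell Sampling for Quantum Networks (BSQN).
Their main theorem states that $\cO((n+\log(1/\delta))/\eps^4)$ copies give $\ell_2$ error $\eps$ with probability $1-\delta$, provided the fidelity $F$ exceeds $1/2$.
Park, Sun, and Jeong~\cite{Park25} showed that a transversal two-copy measurement samples the self-convolution of the diagonal.
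For weak noise, they obtained a sample complexity independent of $n$ and a polynomial-time decoder.
The best bound we know of is due to Moreno, Elkouss, and Soeda~\cite{Moreno26}.
They proved that for $F>1/2$ BSQN needs only $\cO(\log(1/\delta)/(w_*^2\eps^2))$ copies, where $w_*\ge 2F-1$ is the smallest stabilizer expectation value.
This is optimal when $w_*$ is a constant, but it diverges as $w_*\to0$.
Under the promise $F>1/2$ alone, the exponent of $1/\eps$ therefore remained four.
Reference~\cite{Moreno26} also asks whether efficient estimation is possible for $F\le1/2$, and whether the optimal scaling can be reached without quantum memory.

In this work, we find the optimal exponent and answer both questions.
We introduce Calibrated Bell Sampling (CBS), which runs on the same hardware as BSQN but spends half of the copies on random stabilizer measurements.
It rests on two properties of states with fidelity near $1/2$.
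First, the Bell sampling errors of all stabilizer elements with small expectation value are nearly equal, so one scalar correction removes most of the error.
Second, if many stabilizer elements have small expectation value, then the diagonal is concentrated on a short list of syndromes, whose probabilities can be measured directly.

We show that $\cO(\log(1/\delta)/\eps^{8/3})$ copies suffice for every graph and every state with $F\ge1/2$.
Above the threshold, CBS replaces the factor $w_*^{-2}$ of Ref.~\cite{Moreno26} by $w_*^{-1}$.
Below it, the sample complexity stays independent of $n$.
We then prove that no LOCC protocol acting on two copies at a time does better on complete or star graphs, and that a protocol without quantum memory needs $\Omega(\eps^{-4})$ copies at every fixed fidelity below one.
Table~\ref{tab} compares the bounds.

\begin{table}[h]
\caption{\label{tab}Copies needed for $\ell_2$ error $\eps$ at constant confidence, with $\gamma=2F-1$ and $1/4\le F\le3/4$. The last column is the worst case over graphs for two-copy LOCC protocols.}
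\begin{ruledtabular}
\begin{tabular}{lccc}
Regime & Wang \emph{et al.}~\cite{Wang25} & Moreno \emph{et al.}~\cite{Moreno26} & This work\\ \hline
$\gamma\ge\eps^{2/3}$ & $\cO(n\eps^{-4})$ & $\cO(\gamma^{-2}\eps^{-2})$ & $\Theta(\gamma^{-1}\eps^{-2})$\\
$0<\gamma\le\eps^{2/3}$ & $\cO(n\eps^{-4})$ & $\cO(\gamma^{-2}\eps^{-2})$ & $\Theta(\eps^{-8/3})$\\
$-\eps^{2/3}\le\gamma\le0$ & not covered & not covered & $\Theta(\eps^{-8/3})$\\
$\gamma\le-\eps^{2/3}$ & not covered & not covered & $\Theta(\gamma^{2}\eps^{-4})$
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:prelim} fixes the notation and the measurement model.
Section~\ref{sec:estimating} presents CBS and its sample complexity, and Section~\ref{sec:limits} presents the lower bounds.
Section~\ref{sec:summary} discusses what remains open.
All proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

For $b,s\in\Fn$ we write $\chi_b(s)\equiv(-1)^{b\cdot s}$.
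These functions form an orthonormal basis for the inner product $\langle f,g\rangle\equiv2^{-n}\sum_s f(s)g(s)$, whose norm we denote by $\|f\|$.
The usual Euclidean norm of a vector is $\|\cdot\|_2$.
The symbol $[x]_{u}^{v}$ stands for the point of the interval $[u,v]$ closest to $x$.

\subsection{Graph states}

\begin{definition}[Graph states and the graph basis~\cite{Hein04}]
Let $G$ be a simple graph on $n$ vertices, and let $\mathrm{NN}(v)$ be the set of neighbors of $v$.
The graph state $\ket{\Phi_0}$ is the common $+1$ eigenvector of the operators $S_v\equiv X_v\prod_{u\in\mathrm{NN}(v)}Z_u$.
The graph basis consists of the vectors $\ket{\Phi_b}\equiv\prod_vZ_v^{b_v}\ket{\Phi_0}$ with $b\in\Fn$.
\end{definition}

The stabilizer elements $P_s\equiv\prod_vS_v^{s_v}$, taken with their signs, satisfy $P_s\ket{\Phi_b}=\chi_b(s)\ket{\Phi_b}$.
The graph is known, and the network delivers independent copies of an unknown state $\rho$, with qubit $v$ at node $v$.
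We do not assume that $\rho$ is graph-diagonal.
Our goal is to learn the probability vector $\mathbf a$ with entries $a_b\equiv\bra{\Phi_b}\rho\ket{\Phi_b}$, and we write $\Delta\mathbf a\equiv\hat{\mathbf a}-\mathbf a$ for the error of an estimate.
We set
\begin{equation}\label{eq:w}
w(s)\equiv\Tr(\rho P_s)=\sum_ba_b\chi_b(s),\qquad w_*\equiv\min_sw(s),\qquad F\equiv a_0,\qquad\gamma\equiv2F-1 .
\end{equation}
By Parseval's identity, estimating $\mathbf a$ in the norm $\|\cdot\|_2$ is the same as estimating $w$ in the norm $\|\cdot\|$.

\subsection{Bell sampling and random stabilizer measurements}

\begin{definition}[Bell sampling]
Given $\rho\otimes\rho$, each node $v$ measures its two qubits in the Bell basis.
It obtains the eigenvalue $(-1)^{\alpha_v}$ of $X\otimes X$ and the eigenvalue $(-1)^{\beta_v}$ of $Z\otimes Z$.
The Bell syndrome is the string $B\in\Fn$ with $B_v\equiv\alpha_v+\sum_{u\in\mathrm{NN}(v)}\beta_u$.
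\end{definition}

The measured value of $P_s\otimes P_s$ is $\chi_B(s)$, so $\E\chi_B(s)=w(s)^2$.
The distribution $\mathbf p$ of $B$ is therefore the self-convolution of $\mathbf a$, as in Ref.~\cite{Park25}.
In particular,
\begin{equation}\label{eq:conv}
p_b=\sum_{b'}a_{b'}a_{b+b'}\ge Fa_b .
\end{equation}

\begin{definition}[Random stabilizer measurement]
Draw $s\in\Fn$ uniformly.
On one copy of $\rho$, each node measures its single-qubit Pauli factor of $P_s$.
The result is the pair $(s,y)$, where $y\in\{\pm1\}$ is the product of the outcomes and of the overall sign of $P_s$.
Thus $\E[y\,|\,s]=w(s)$.
\end{definition}

\subsection{Node-local protocols}

\begin{definition}[$m$-copy protocol]
An $m$-copy protocol proceeds in rounds.
In each round the nodes receive at most $m$ fresh copies of $\rho$, measure them by LOCC, and keep only classical data.
The number of copies and the measurement may depend on shared randomness and on all earlier outcomes.
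The protocol uses $N_s$ copies if it never consumes more than $N_s$ in total.
\end{definition}

BSQN and CBS are two-copy protocols, and $m=1$ describes nodes without quantum memory.
Our lower bounds use only one property of LOCC: its measurement operators remain positive when the qubits of any set of nodes are transposed.
Measurements with this property are called PPT.

\section{Estimating graph states across the fidelity threshold}\label{sec:estimating}

Algorithm~\ref{alg} summarizes CBS.
The verifier builds several candidates for the function $w$, selects one of them with fresh single-copy data, and converts it into a sparse estimate of $\mathbf a$.
All measurement settings can be fixed in advance, and the algorithm does not need to know $F$.

\begin{algo}[Calibrated Bell Sampling]\label{alg}
\emph{Input:} $4N$ copies of $\rho$, with $N\ge4$. \emph{Output:} an estimate $\hat{\mathbf a}$ of $\mathbf a$.
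\begin{enumerate}
\item Collect $N$ Bell syndromes. Let $\hat p_b$ be their empirical frequencies, and set $\hat c\equiv\sum_b\hat p_b\chi_b$.
\item Collect two batches $(s_i,y_i)_{i\le N}$ and $(s_i',y_i')_{i\le N}$ of random stabilizer measurements.
\item For all integers $1\le l\le\lceil N^{1/8}\rceil$ and $|j|\le2l\sqrt N$, define a \emph{root candidate} and its weight by
\[
g_{j,l}(s)\equiv\sqrt{\Big[\hat c(s)+\frac{j}{l\sqrt N}\Big]_0^1}\,,\qquad\nu(g_{j,l})\equiv\frac1{8l^2(1+|j|)^2}.
\]
\item Let $T\equiv\{b:\hat p_b\ge N^{-1/2}\}$ and $\tilde a_b\equiv\frac1N\sum_iy_i\chi_b(s_i)$. Define the \emph{list candidate} and its weight by
\[
\glist(s)\equiv\Big[\sum_{b\in T}\tilde a_b\chi_b(s)\Big]_{-1}^1,\qquad\nu(\glist)\equiv\frac12 .
\]
\item Let $\hat w$ be a candidate $g$ that minimizes $\sum_i(y_i'-g(s_i'))^2+32\ln(1/\nu(g))$.
\item Draw $N^2$ independent uniform strings $u_i\in\Fn$. Output $\hat a_b\equiv N^{-2}\sum_i\hat w(u_i)\chi_b(u_i)$ if $\hat p_b>0$, and $\hat a_b\equiv0$ otherwise.
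\end{enumerate}
\end{algo}

\subsection{Stabilizer elements with small expectation values}

The root candidates with $j=0$ coincide with the BSQN estimate of $w$.
Since $\hat c(s)$ estimates $w(s)^2$ with variance at most $1/N$, this estimate has mean squared error at most $1/(Nw(s)^2)$ at any point with $w(s)>0$.
The difficulty lies with the elements for which $w(s)$ is small.
The next lemma shows that the fidelity constrains such elements strongly.

\begin{lemma}\label{lem:structure}
For every state $\rho$, the following hold.
\begin{enumerate}
\item[(i)] For all $s,t\in\Fn$, we have $w(s)\ge\gamma$ and
\begin{equation}\label{eq:pair}
\Prob[\chi_B(s)\ne\chi_B(t)]\le1-w(s+t)\le w(s)+w(t)-2\gamma .
\end{equation}
\item[(ii)] Let $\theta>0$ satisfy $\theta\ge-\gamma$, and suppose that $w(s)<\theta$ for a fraction $q>0$ of all $s$. Then there is a set $K\subseteq\Fn$ with
\begin{equation}
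|K|\le\frac2q,\qquad\sum_{b\notin K}a_b\le8\theta,\qquad\sum_{b\notin K}p_b\le16\theta .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:structure}.
By part (i), two elements with small expectation values almost always return the same outcome in a given Bell sample.
Their errors in $\hat c$ thus share a common offset, which one of the shifts in Step~3 cancels.
Part (ii) applies when such elements are numerous, and it makes the list candidate accurate.
Using Bell sampling to draw up a short list for single-copy estimation is an idea that appears in Pauli shadow tomography~\cite{King25}.
There the list consists of observables, whereas here it consists of syndromes.

\begin{lemma}\label{lem:candidates}
Let $\max\{N^{-1/4},-\gamma\}\le\theta\le1$, and let $q$ be the fraction of $s$ with $w(s)<\theta$.
\begin{enumerate}
\item[(i)] There is a root candidate $g$, whose indices depend only on $\rho$, $\theta$, and the Bell syndromes, such that
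\begin{equation}\label{eq:root}
\E\|g-w\|^2\le\frac{34}{N\theta}+16q\theta^2,\qquad\E\ln\frac1{\nu(g)}\le\frac7\theta .
\end{equation}
\item[(ii)] If $q>0$ and $F>0$, then
\begin{equation}\label{eq:list}
\E\|\glist-w\|^2\le\frac{10}{F^2qN}+\frac{32\theta}{F\sqrt N}.
\end{equation}
\end{enumerate}
\end{lemma}

Appendix~\ref{app:candidates} contains the proof.
The first error bound increases with $q$ and the second decreases with $q$.
For constant $F$, the smaller of the two is $\cO(1/(N\theta)+\theta/\sqrt N)$ whatever the value of $q$.
At the threshold, the choice $\theta=N^{-1/4}$ gives a squared error of order $N^{-3/4}$, which is the origin of the exponent $8/3$.

\subsection{Sample complexity}

Define the error rate $r_N$ and the corresponding number of copies $\cC$ by
\begin{equation}\label{eq:rates}
r_N(\gamma)\equiv\begin{cases}1/(N\gamma)&\text{if }\gamma\ge N^{-1/4},\\ N^{-3/4}&\text{if }|\gamma|\le N^{-1/4},\\ |\gamma|/\sqrt N&\text{if }\gamma\le-N^{-1/4},\end{cases}
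\qquad\quad
\cC(\eps,\gamma)\equiv\begin{cases}1/(\gamma\eps^2)&\text{if }\gamma\ge\eps^{2/3},\\ \eps^{-8/3}&\text{if }|\gamma|\le\eps^{2/3},\\ \gamma^2/\eps^4&\text{if }\gamma\le-\eps^{2/3}.\end{cases}
\end{equation}
Both are nonincreasing in $\gamma$, and $r_N(\gamma)=\eps^2$ when $N=\cC(\eps,\gamma)$.
Our main result is the following.

\begin{theorem}\label{thm:upper}
For every graph and every state $\rho$ with $F>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:mse}
\E\|\Delta\mathbf a\|_2^2\le602\,r_N(\gamma)/F .
\end{equation}
For $0<\eps<1$ and $0<\delta\le1/3$, a nonadaptive two-copy protocol therefore achieves $\|\Delta\mathbf a\|_2\le\eps$ with probability at least $1-\delta$ from $\cO(F^{-2}\,\cC(\eps,\gamma)\log(1/\delta))$ copies.
If $F\ge1/2$, both statements also hold with $w_*$ in place of $\gamma$, and the number of copies is
\begin{equation}\label{eq:headline}
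\cO\!\left(\min\left\{\frac1{\eps^{8/3}},\ \frac1{w_*\eps^2}\right\}\log\frac1\delta\right).
\end{equation}
\end{theorem}

We prove the theorem in Appendix~\ref{app:upper}, without optimizing constants.
A lower bound on $F$ or $w_*$ is needed only to choose $N$.
For every state with $F>1/2$, the bound~\eqref{eq:headline} is at most a constant times those of Refs.~\cite{Wang25,Moreno26}.
When $w_*\le\eps$ and $\delta$ is constant, it is smaller than both by a factor of order at least $\eps^{-4/3}$.

\subsection{Measurements and classical post-processing}

Each node performs only Bell measurements on its own two qubits and single-qubit Pauli measurements.
The verifier never stores a vector of length $2^n$.
Computing the syndromes and the operators $P_s$ takes $\cO(n^2N)$ arithmetic operations.
There are $\cO(N^{3/4})$ candidates, and each can be evaluated at one point in $\cO(nN)$ operations.
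Steps 5 and 6 therefore take $\cO(nN^3)$ operations, and the output is a list of at most $N$ nonzero entries.
For constant $F$, the whole diagonal is thus estimated in time polynomial in $n$, $1/\eps$, and $\log(1/\delta)$.
The full-vector estimators of Refs.~\cite{Wang25,Moreno26} instead use a Walsh--Hadamard transform of size $2^n$.

\section{Limits of node-local estimation}\label{sec:limits}

We say that a protocol is $(\eps,F_0)$-\emph{accurate} for $G$ if it achieves $\|\Delta\mathbf a\|_2\le\eps$ with probability at least $2/3$ on every state with $F\ge F_0$.
We write $\gamma_0\equiv2F_0-1$, and $c>0$ denotes a universal constant.
All states used in the lower bounds are graph-diagonal, so the bounds hold even when the noise is promised to be Pauli noise.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/16$ and $0<F_0\le3/4$, and let $G$ be a complete graph or a star on $n\ge2\log_2(1/\eps)$ vertices.
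If an $m$-copy protocol that uses $N_s$ copies is $(\eps,F_0)$-accurate for $G$, then
\begin{equation}\label{eq:lower}
N_s\ge\frac{c}{\eps^2\max\{m\gamma_0,\ (m\eps)^{2/3}\}}.
\end{equation}
If $\gamma_0<0$, then also $N_s\ge c\gamma_0^2/\eps^4$, regardless of $m$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}.
These graph states are locally equivalent to GHZ states, and we hide many independent signs in small off-diagonal entries of a dephased GHZ state.
For each sign there is a partial transposition that moves it into the block carrying most of the probability, where it is hard to detect.
Taking $m=2$ gives a match with Theorem~\ref{thm:upper} in all three regimes.

\begin{corollary}
For $0<\eps\le1/16$ and $1/4\le F_0\le3/4$, the number of copies needed by an $(\eps,F_0)$-accurate two-copy protocol, in the worst case over graphs, is $\Theta(\cC(\eps,\gamma_0))$.
Under the promise $F>1/2$, it is $\Theta(\eps^{-8/3})$.
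\end{corollary}

For the strict promise, apply Theorem~\ref{thm:lower} with $\gamma_0=\eps^{2/3}$.
Equation~\eqref{eq:lower} also shows that no constant amount of quantum memory per node changes the exponent $8/3$.
To reach $\cO(\eps^{-2})$ copies at $F_0=1/2$, the nodes would have to measure $\Omega(1/\eps)$ copies jointly.
Finally, both types of measurement in CBS are necessary.

\begin{theorem}\label{thm:alone}
Consider an $(\eps,F_0)$-accurate protocol for $G$ that uses $N_s$ copies.
\begin{enumerate}
\item[(i)] Suppose that its only measurement is Bell sampling, that $1/2\le F_0\le3/4$, and that $\eps\le1/16$.
Then $N_s\ge c/(\eps^2(\gamma_0+\eps)^2)$, for every graph $G$ and any post-processing.
\item[(ii)] Suppose that it is a one-copy protocol, that $0<F_0<1$, and that $\eps\le(1-F_0)/80$.
If $G$ is a complete graph or a star on $n\ge2\log_2(1/\eps)$ vertices, then $N_s\ge c(1-F_0)^3/\eps^4$.
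\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alone}.
Part (i) shows that Theorem~\ref{thm:upper} cannot be obtained by a sharper analysis of BSQN.
Part (ii) gives a negative answer to the question of Ref.~\cite{Moreno26} about memory-free protocols.
Even at fidelity $0.99$, nodes without quantum memory need $\Omega(\eps^{-4})$ copies, while two qubits per node allow $\cO(\eps^{-2})$.

\section{Summary and outlook}\label{sec:summary}

We have determined, up to constant factors, the worst-case cost of learning the graph diagonal with node-local measurements on two copies at a time.
At fixed fidelity, the exponent of $1/\eps$ is $2$ above one half, $8/3$ at one half, and $4$ below one half.
The rate $\eps^{-8/3}$ holds throughout a window of fidelities of width of order $\eps^{2/3}$.
CBS attains all of these rates with no dependence on the size of the network and with polynomial-time post-processing.

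Several questions remain.
Our upper bound holds for every graph, but the matching lower bound is proved only for complete graphs and stars, and other topologies may be easier.
We have not shown that the multiplicative factor $\log(1/\delta)$ is necessary, nor the factor $F^{-2}$ as $F\to0$.
We also do not know whether the gain of $m^{2/3}$ permitted by Eq.~\eqref{eq:lower} can be realized with larger memories.
Lastly, our results are analytical, and a numerical study would be needed to tune the constants of CBS for experiments.

\appendix

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

We first prove the pairwise inequality~\eqref{eq:pair} and then average it to construct the set $K$.

\begin{proof}
(i) Equation~\eqref{eq:w} gives $w(s)\ge a_0-(1-a_0)=\gamma$.
It also gives
\[
\frac{1+w(s)+w(t)+w(s+t)}4=\sum_ba_b\,\frac{1+\chi_b(s)}2\,\frac{1+\chi_b(t)}2\ge a_0=\frac{1+\gamma}2,
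\]
which rearranges to the second inequality in~\eqref{eq:pair}.
The first follows from $\Prob[\chi_B(s)\ne\chi_B(t)]=(1-w(s+t)^2)/2$ and $(1-x^2)/2\le1-x$.

(ii) Let $L\equiv\{s:w(s)<\theta\}$, and let $\omega_b\equiv\langle\mathbf 1_L/q,\chi_b\rangle$ be the average of $\chi_b$ over $L$.
Parseval's identity gives $\sum_b\omega_b^2=1/q$.
Hence the set $K\equiv\{b:\omega_b^2\ge1/2\}$ has at most $2/q$ elements.
If $s$ and $t$ are independent and uniform in $L$, then
\begin{equation}\label{eq:outsideK}
\Prob_{s,t}[\chi_b(s)\ne\chi_b(t)]=\frac{1-\omega_b^2}2>\frac14\qquad\text{for every }b\notin K .
\end{equation}
On the other hand, part (i) gives $1-w(s+t)\le4\theta$ for all $s,t\in L$.
For fixed $s,t\in L$, the event $\chi_b(s)\ne\chi_b(t)$ therefore has probability $(1-w(s+t))/2\le2\theta$ when $b$ is drawn from $\mathbf a$, and probability at most $4\theta$ when $b$ is drawn from $\mathbf p$.
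Averaging over $s,t$ and comparing with~\eqref{eq:outsideK} yields $\frac14\sum_{b\notin K}a_b\le2\theta$ and $\frac14\sum_{b\notin K}p_b\le4\theta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:candidates}}\label{app:candidates}

Recall that $\max\{N^{-1/4},-\gamma\}\le\theta\le1$ and that $w(s)<\theta$ for a fraction $q$ of all $s$.

\begin{proof}[Proof of part (i)]
Fix $t$ with $w(t)=w_*$, and let $\lambda\equiv w(t)^2-\hat c(t)$.
Then $|\lambda|\le2$ and $\E\lambda^2\le1/N$.
Take $l\equiv\lceil\theta^{-1/2}\rceil$, and let $j$ be $l\sqrt N\lambda$ rounded toward zero.
These indices lie in the range of Step~3, and we set $g\equiv g_{j,l}$.
We have $\E|j|\le l\le2\theta^{-1/2}$, so Jensen's inequality gives
\[
\E\ln\frac1{\nu(g)}\le\ln\big(8l^2(1+l)^2\big)\le\ln\frac{512}{\theta^2}\le\frac7\theta .
\]

Now fix $s$.
The variable $\hat c(s)+\lambda-w(s)^2$ is the centered average of $N$ independent copies of $\chi_B(s)-\chi_B(t)$.
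By Lemma~\ref{lem:structure}(i), together with $w(t)\le w(s)$ and $-\gamma\le\theta$, its second moment is at most
\[
\frac4N\,\Prob[\chi_B(s)\ne\chi_B(t)]\le\frac{8(w(s)+\theta)}N .
\]
The shift $j/(l\sqrt N)$ differs from $\lambda$ by at most $\sqrt{\theta/N}$.
Hence $\zeta\equiv\hat c(s)+j/(l\sqrt N)-w(s)^2$ satisfies
\begin{equation}\label{eq:zeta}
\E\zeta^2\le\frac{16(w(s)+\theta)+2\theta}N\le\frac{34\max\{w(s),\theta\}}N .
\end{equation}
Clipping to $[0,1]$ cannot increase the distance to $w(s)^2$, so $|g(s)^2-w(s)^2|\le|\zeta|$.

If $w(s)\ge\theta$, then $|g(s)-w(s)|\le|\zeta|/w(s)$ because $g(s)\ge0$.
Equation~\eqref{eq:zeta} then gives
\[
\E(g(s)-w(s))^2\le\frac{34}{Nw(s)}\le\frac{34}{N\theta}.
\]
If $w(s)<\theta$, then $|w(s)|\le\theta$ because $w(s)\ge\gamma\ge-\theta$.
In this case~\eqref{eq:zeta} gives $\E|\zeta|\le6/\sqrt N\le6\theta^2$, and so
\[
\E(g(s)-w(s))^2\le2\,\E g(s)^2+2w(s)^2\le4\theta^2+2\,\E|\zeta|\le16\theta^2 .
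\]
Averaging over $s$ proves~\eqref{eq:root}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Each $\tilde a_b$ is independent of $T$, has mean $\langle w,\chi_b\rangle=a_b$, and has variance at most $1/N$.
Clipping to $[-1,1]$ cannot increase the distance to $w$, so Parseval's identity gives
\begin{equation}\label{eq:biasvar}
\E\|\glist-w\|^2\le\frac{\E|T|}N+\sum_ba_b^2\,\Prob[b\notin T].
\end{equation}
Let $K$ be the set from Lemma~\ref{lem:structure}(ii).
Markov's inequality gives $\Prob[b\in T]\le\sqrt Np_b$, and therefore
\[
\E|T|\le|K|+\sqrt N\sum_{b\notin K}p_b\le\frac2q+16\theta\sqrt N .
\]
Next we claim that, for every $b$,
\begin{equation}\label{eq:miss}
p_b^2\,\Prob[b\notin T]\le\frac4N,\qquad p_b\,\Prob[b\notin T]\le\frac2{\sqrt N}.
\end{equation}
Both bounds are immediate if $p_b<2/\sqrt N$.
Otherwise $b\notin T$ implies $\hat p_b<p_b/2$, which has probability at most $4/(Np_b)$ by Chebyshev's inequality.
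The bounds then follow from $p_b\le1$ and $N\ge4$.

By~\eqref{eq:conv} we have $a_b\le p_b/F$.
We use $a_b^2\le p_b^2/F^2$ for $b\in K$ and $a_b^2\le a_bp_b/F$ for $b\notin K$.
With~\eqref{eq:miss}, this gives
\[
\sum_ba_b^2\,\Prob[b\notin T]\le\frac{4|K|}{F^2N}+\frac2{F\sqrt N}\sum_{b\notin K}a_b\le\frac8{F^2qN}+\frac{16\theta}{F\sqrt N}.
\]
Substituting into~\eqref{eq:biasvar} and using $F\le1$ proves~\eqref{eq:list}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first show that Step~5 selects a candidate that is nearly the best one.
This is an instance of Barron's complexity regularization~\cite{Barron91}, and we include the short argument.

\begin{lemma}\label{lem:select}
Condition on the Bell syndromes and on the first batch of stabilizer measurements.
Then every candidate $g$ satisfies
\[
\E\|\hat w-w\|^2\le2\|g-w\|^2+\frac{64}N\ln\frac1{\nu(g)} .
\]
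\end{lemma}

\begin{proof}
Under the conditioning, the candidates are fixed functions with values in $[-1,1]$.
Their weights sum to at most $\frac12+\frac18\cdot\frac{\pi^2}6(\frac{\pi^2}3-1)<1$.
For a random stabilizer measurement $(s,y)$, put
\[
D_g\equiv(y-g(s))^2-(y-w(s))^2=(w(s)-g(s))(2y-g(s)-w(s)),\qquad d_g\equiv\|g-w\|^2 .
\]
Then $|D_g|\le4$, $\E D_g=d_g$, and $\E D_g^2\le16d_g$.
Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\E e^{-D_g/32}\le1-d_g/64\le e^{-d_g/64}$.
Let $\bar D_g$ be the average of $D_g$ over the second batch.
By independence,
\[
\E\sum_g\nu(g)\exp\Big[\frac N{32}\Big(\frac{d_g}2-\bar D_g\Big)\Big]\le1 .
\]
Keeping only the term $g=\hat w$ and applying Jensen's inequality gives
\[
\frac12\,\E d_{\hat w}\le\E\Big[\bar D_{\hat w}+\frac{32}N\ln\frac1{\nu(\hat w)}\Big].
\]
By Step~5, $\hat w$ minimizes the expression in brackets over all candidates.
The right-hand side is therefore at most $d_g+\frac{32}N\ln(1/\nu(g))$ for every $g$.
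\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Error of $\hat w$.}
Let $\theta$ and $q$ be as in Lemma~\ref{lem:candidates}.
If $q\le1/(F\theta\sqrt N)$, we apply Lemma~\ref{lem:select} to the root candidate of Eq.~\eqref{eq:root}, for which $16q\theta^2\le16\theta/(F\sqrt N)$.
Otherwise we apply it to $\glist$, for which the bound~\eqref{eq:list} is at most $42\theta/(F\sqrt N)$.
In both cases, averaging over the conditioned data gives
\begin{equation}\label{eq:combined}
\E\|\hat w-w\|^2\le\frac{516}{N\theta}+\frac{84\,\theta}{F\sqrt N},
\end{equation}
and the last term can be omitted if $q=0$.

Choose $\theta=\max\{|\gamma|,N^{-1/4}\}$.
If $\gamma\ge N^{-1/4}$, then $q=0$ by Lemma~\ref{lem:structure}(i), and $1/(N\theta)=r_N(\gamma)$.
Otherwise $1/(N\theta)\le\theta/\sqrt N=r_N(\gamma)$.
Thus $\E\|\hat w-w\|^2\le600\,r_N(\gamma)/F$.
If $F\ge1/2$, then $w_*\ge\gamma\ge0$, and we may instead choose $\theta=\max\{w_*,N^{-1/4}\}$.
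Since $q=0$ when $\theta=w_*$, the same reasoning gives the bound with $r_N(w_*)$.
The rest of the proof applies equally to both versions.

\emph{Error of $\hat{\mathbf a}$.}
Condition on all measurement data.
There are at most $N$ strings with $\hat p_b>0$.
For each of them, $\hat a_b$ has mean $\langle\hat w,\chi_b\rangle$ and variance at most $N^{-2}$.
By Parseval's identity, these strings contribute at most $\|\hat w-w\|^2+1/N$ to the conditional mean squared error.
By~\eqref{eq:conv}, the expected contribution of the remaining strings is
\[
\sum_ba_b^2(1-p_b)^N\le\frac1F\sum_ba_b\,p_be^{-Np_b}\le\frac1{FN}.
\]
Since $r_N\ge1/N$, Eq.~\eqref{eq:mse} follows.

\emph{High probability.}
We have $r_N(\gamma)=\min\{1/(N\gamma),N^{-3/4}\}$ for $\gamma>0$ and $r_N(\gamma)=\max\{|\gamma|N^{-1/2},N^{-3/4}\}$ for $\gamma\le0$.
Hence $r_{AN}(\gamma)\le A^{-1/2}r_N(\gamma)$ for all $A\ge1$.
Any $N\ge(36\cdot602/F)^2\,\cC(\eps,\gamma)$ therefore gives $\E\|\Delta\mathbf a\|_2^2\le\eps^2/36$.
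By Markov's inequality, one run then has error at most $\eps/3$ with probability at least $3/4$.

We amplify the success probability in the standard way~\cite{Hsu16}.
Perform $\lceil8\ln(1/\delta)\rceil$ independent runs, and return an output that lies within $2\eps/3$ of more than half of the outputs, if there is one.
By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs lie within $\eps/3$ of $\mathbf a$.
In that event each of these good outputs qualifies.
Moreover, any qualifying output lies within $2\eps/3$ of a good one, and hence within $\eps$ of $\mathbf a$.
Finally, $\cC(\eps,w_*)=\min\{\eps^{-8/3},1/(w_*\eps^2)\}$ for $w_*\ge0$, which gives~\eqref{eq:headline}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof follows Assouad's method~\cite{Tsybakov09}.
The relaxation from LOCC to PPT measurements is standard in quantum data hiding~\cite{DiVincenzo02,Matthews09}, and the action of partial transposition on GHZ-diagonal states goes back to D\"ur and Cirac~\cite{Dur00}.

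We use the following facts about the relative entropy $\KL$ and the divergence $D_{\chi^2}(\mathsf P'\|\mathsf P)\equiv\sum_o(\mathsf P'_o-\mathsf P_o)^2/\mathsf P_o$; see, for example, Ref.~\cite{Tsybakov09}.
We have $\KL\le D_{\chi^2}$, and the total variation distance is at most $\sqrt{\KL/2}$ (Pinsker's inequality).
On product distributions, $\KL$ is additive and $1+D_{\chi^2}$ is multiplicative.
Neither divergence increases under a stochastic map.
Any measurement of states that are diagonal in a common basis acts as a stochastic map on their eigenvalues.
It is enough to bound $\KL$ for measurements with finitely many outcomes, since $\KL$ is the supremum of its values over finite coarse-grainings.

\subsection{The hard states}

For a complete graph or a star, single-qubit Clifford gates map $\ket{\Phi_0}$ to the GHZ state~\cite{Hein04}.
Up to phases, they map the graph basis to the GHZ basis $\ket{x,\pm}\equiv(\ket x\pm\ket{\bar x})/\sqrt2$, where $\bar x$ is the bitwise complement of $x$.
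We work in this frame, in which the target state is $\ket{0,+}$.
Put
\[
\Pi_x\equiv\ketbra{x}{x}+\ketbra{\bar x}{\bar x},\qquad\Lambda_x\equiv\ketbra{x}{\bar x}+\ketbra{\bar x}{x}.
\]
For $1\le d<n$, let $W\subset\Fn$ be the subspace of strings supported on the first $d$ nodes.
Let $W^*\equiv W\setminus\{0\}$ and $k\equiv2^d-1$.
The projectors $\Pi_x$ with $x\in W$ are mutually orthogonal.
Take parameters $\tau>0$ and $\kappa\ge0$ such that
\[
\eta\equiv4k\tau\le\frac18,\qquad\mu\equiv1-\eta-\kappa>0 .
\]
For $z\in\{\pm1\}^{W^*}$, define
\begin{equation}\label{eq:hard}
\sigma_z\equiv\frac{1-\eta}2\Pi_0+\tau\sum_{x\in W^*}(2\Pi_x+z_x\Lambda_x),\qquad\rho_z\equiv\sigma_z+\frac\kappa2\Lambda_0 .
\end{equation}
These are GHZ-diagonal states with a common support.
The state $\rho_z$ has eigenvalues $(1-\eta\pm\kappa)/2$ on $\ket{0,\pm}$ and $\tau(2\pm z_x)$ on $\ket{x,\pm}$ for $x\in W^*$.
Its fidelity satisfies $2F-1=\kappa-\eta$.

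\subsection{Information gained in one round}

\begin{lemma}\label{lem:round}
Let $z$ and $z'$ differ in exactly one coordinate.
Let $\mathsf P$ and $\mathsf P'$ be the outcome distributions of a PPT measurement $\{M_o\}$ on $\rho_z^{\otimes t}$ and $\rho_{z'}^{\otimes t}$.
Then
\begin{enumerate}
\item[(a)] $\KL(\mathsf P'\|\mathsf P)\le20t\tau^2$ if $\kappa=0$;
\item[(b)] $\KL(\mathsf P'\|\mathsf P)\le20\tau^2/\mu$ if $t=1$;
\item[(c)] $\KL(\mathsf P'\|\mathsf P)\le48t\tau^2+16t^2\tau\kappa^2$ if $t(\kappa+\eta)\le1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in W^*$ be the coordinate where $z$ and $z'$ differ.
Write $\rho,\rho',\sigma,\sigma'$ for $\rho_z,\rho_{z'},\sigma_z,\sigma_{z'}$, and let $\mathsf Q$ and $\mathsf Q'$ be the outcome distributions on $\sigma^{\otimes t}$ and $\sigma'^{\otimes t}$.
The four distributions have the same support, and we discard all outcomes outside it.

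Let $\Gamma$ denote transposition at the nodes $v$ with $x_v=1$.
Then $\Pi_y^\Gamma=\Pi_y$ and $\Lambda_y^\Gamma=\Lambda_{x+y}$.
Because $W$ is a subspace,
\[
\sigma^\Gamma=\frac{1-\eta}2\Pi_0+\tau z_x\Lambda_0+2\tau\Pi_x+\tau\sum_{y\in W\setminus\{0,x\}}(2\Pi_y+z_{x+y}\Lambda_y).
\]
Thus $\sigma^\Gamma$ and $\sigma'^\Gamma$ are again GHZ-diagonal states.
They differ only by an exchange of the two eigenvalues $(1-\eta)/2\pm\tau$, both of which exceed $2/5$ since $\eta\le1/8$ and $\tau\le1/32$.
The $\chi^2$ divergence between their eigenvalue distributions is therefore at most $2(2\tau)^2/(2/5)=20\tau^2$.
Now $\mathsf Q_o=\Tr(M_o^\Gamma(\sigma^\Gamma)^{\otimes t})$, likewise for $\mathsf Q'$, and $\{M_o^\Gamma\}$ is a measurement.
It follows that
\begin{equation}\label{eq:Q}
\KL(\mathsf Q'\|\mathsf Q)\le20t\tau^2,\qquad D_{\chi^2}(\mathsf Q'\|\mathsf Q)\le(1+20\tau^2)^t-1 .
\end{equation}
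The first inequality proves (a).

Comparing eigenvalues shows that $\sigma\le(1+\kappa/\mu)\rho$.
Hence $\mathsf Q_o\le(1+\kappa/\mu)^t\,\mathsf P_o$, and
\begin{equation}\label{eq:first}
\sum_o\frac{(\mathsf Q'_o-\mathsf Q_o)^2}{\mathsf P_o}\le\Big(1+\frac\kappa\mu\Big)^t\big[(1+20\tau^2)^t-1\big].
\end{equation}
For $t=1$ we have $\mathsf P'-\mathsf P=\mathsf Q'-\mathsf Q$.
Since $1+\kappa/\mu\le1/\mu$, this proves (b).

Under the hypothesis of (c), we have $\mu\ge7/8$, $t\kappa\le1/8$, and $t\tau\le1/32$.
The right-hand side of~\eqref{eq:first} is then at most $e^{1/7}\cdot20t\tau^2e^{1/50}\le24t\tau^2$.
Write
\begin{equation}\label{eq:split}
\mathsf P'_o-\mathsf P_o=(\mathsf Q'_o-\mathsf Q_o)-\Tr(M_oR),\qquad R\equiv\sigma'^{\otimes t}-\sigma^{\otimes t}-\rho'^{\otimes t}+\rho^{\otimes t}.
\end{equation}
To bound the second term, regard the four states as probability distributions on their common support.
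Define $\phi\equiv(\rho'-\rho)/\rho$ and $\psi\equiv(\sigma-\rho)/\rho$, so that $\sigma'/\rho=1+\phi+\psi$.
Under $\rho$, both $\phi$ and $\psi$ have mean zero.
The first is supported on $\ket{x,\pm}$ and the second on $\ket{0,\pm}$.
Hence $1,\phi,\psi$ are mutually orthogonal in $L^2(\rho)$, and
\[
\alpha\equiv\E_\rho\phi^2=4\tau^2\Big(\frac1\tau+\frac1{3\tau}\Big)=\frac{16\tau}3,\qquad
\beta\equiv\E_\rho\psi^2=\frac{\kappa^2}4\Big(\frac2{1-\eta+\kappa}+\frac2\mu\Big)\le\frac{8\kappa^2}7 .
\]
The ratio
\[
H\equiv\frac R{\rho^{\otimes t}}=(1+\phi+\psi)^{\otimes t}-(1+\psi)^{\otimes t}-(1+\phi)^{\otimes t}+1
\]
is the sum of all $t$-fold tensor products of $1,\phi,\psi$ that contain at least one $\phi$ and at least one $\psi$.
These products are mutually orthogonal in $L^2(\rho^{\otimes t})$.
Marking one position that holds $\phi$ and one that holds $\psi$ counts each product at least once, so
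\[
\E_{\rho^{\otimes t}}H^2\le t^2\alpha\beta(1+\alpha+\beta)^t\le\frac{128}{21}\,e^{1/6+1/56}\,t^2\tau\kappa^2\le8t^2\tau\kappa^2 .
\]
Since $H$ and $\rho^{\otimes t}$ are diagonal in the same basis, the Cauchy--Schwarz inequality gives $(\Tr(M_oR))^2\le\mathsf P_o\Tr(M_o\rho^{\otimes t}H^2)$.
Dividing by $\mathsf P_o$ and summing over $o$ yields $\sum_o(\Tr(M_oR))^2/\mathsf P_o\le8t^2\tau\kappa^2$.
By~\eqref{eq:split}, we conclude that $D_{\chi^2}(\mathsf P'\|\mathsf P)\le2\cdot24t\tau^2+2\cdot8t^2\tau\kappa^2$, which proves (c).
\end{proof}

\subsection{From one round to a full protocol}

We fix the parameters in terms of a scale $h\in[10\eps,1/8]$.
Impose $k\tau^2=6\eps^2$, so that $\eta=\eps\sqrt{96k}$ and $\tau=24\eps^2/\eta$.
The value of $\eta$ is below $10\eps$ for $d=1$, and it grows by a factor of at most $\sqrt3$ when $d$ increases by one.
Take the largest $d$ with $\eta\le h$.
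Then
\begin{equation}\label{eq:params}
\frac h2\le\eta\le h,\qquad\tau\le\frac{48\eps^2}h .
\end{equation}
Moreover $2^{d+1}\le4k\le\eps^{-2}\le2^n$, so $d<n$ as required.
Finally, set $\kappa\equiv\max\{0,\gamma_0+\eta\}$, which gives every $\rho_z$ fidelity at least $F_0$.

\begin{lemma}\label{lem:assouad}
With these parameters, suppose that $\mu>0$ and that an $(\eps,F_0)$-accurate protocol uses $N_s$ copies.
Suppose also that each of its rounds satisfies $\KL(\mathsf P'\|\mathsf P)\le tI$ for all $z,z'$ differing in one coordinate, where $t$ is the number of copies in the round.
Then $N_s\ge1/(18I)$.
\end{lemma}

\begin{proof}
Draw $z$ uniformly and run the protocol on $\rho_z$.
Let $\hat z_x$ be the sign of $\hat a_{x,+}-\hat a_{x,-}$, with ties broken arbitrarily.
The true difference is $2\tau z_x$, so each $x$ with $\hat z_x\ne z_x$ contributes at least $2\tau^2$ to $\|\Delta\mathbf a\|_2^2$.
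A successful run therefore has at most $\eps^2/(2\tau^2)=k/12$ wrong signs.
Hence the expected number of wrong signs is at most $k/12+k/3=5k/12$.

By the chain rule, the relative entropy between the complete transcripts for two strings that differ only at $x$ is at most $N_sI$.
Conditioning on the other coordinates of $z$ and using Pinsker's inequality gives $\Prob[\hat z_x\ne z_x]\ge\frac12(1-\sqrt{N_sI/2})$.
Summing over $x$ shows that $\sqrt{N_sI/2}\ge1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first note that $N_s=\Omega(\eps^{-2})$ for arbitrary measurements.
Consider the mixtures of $\ket{0,+}$ and $\ket{0,-}$ with weights $(\frac34,\frac14)$ and $(\frac34+2\eps,\frac14-2\eps)$.
Both have fidelity at least $F_0$, and their diagonals are more than $2\eps$ apart.
An accurate protocol thus distinguishes them with probability at least $2/3$, which requires relative entropy at least $2/9$.
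Each copy supplies at most $64\eps^2/3$, so the claim follows.

To prove~\eqref{eq:lower}, let $h\equiv\max\{\gamma_0,(\eps^2/m)^{1/3}\}$.
The desired bound reads $N_s\ge c/(mh\eps^2)$.
If $mh>1/100$, it follows from the previous paragraph.
Otherwise $\eps^2\le mh^3\le h^2/100$, so $h\in[10\eps,1/8]$ is an admissible scale.
We then have $\kappa\le2h$ and $m(\kappa+\eta)\le3mh\le1/8$, and in particular $\mu>0$.
By Lemma~\ref{lem:round}(c) and Eq.~\eqref{eq:params}, Lemma~\ref{lem:assouad} applies with
\[
I=48\tau^2+16m\tau\kappa^2=\cO\Big(\frac{\eps^4}{h^2}+mh\eps^2\Big)=\cO(mh\eps^2),
\]
where the last step uses $\eps^2\le mh^3$.
This proves~\eqref{eq:lower}.

Finally, suppose that $\gamma_0<0$, and let $h\equiv|\gamma_0|/8\le1/8$.
If $h<10\eps$, then $\gamma_0^2/\eps^4=\cO(\eps^{-2})$ and the first paragraph applies.
Otherwise $h$ is admissible, and $\kappa=0$ because $\eta\le|\gamma_0|$.
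By Lemma~\ref{lem:round}(a), we may take $I=20\tau^2=\cO(\eps^4/\gamma_0^2)$ for every $m$.
Lemma~\ref{lem:assouad} then gives $N_s\ge c\gamma_0^2/\eps^4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alone}}\label{app:alone}

Part (i) concerns Bell sampling alone and follows by comparing two states.
Part (ii) concerns one-copy protocols and uses the construction of Appendix~\ref{app:lower}.

\begin{proof}
(i) Fix a string $e\ne0$.
Consider the mixture of $\ket{\Phi_0}$ and $\ket{\Phi_e}$ with weights $(1+u)/2$ and $(1-u)/2$, for the two values $u=\gamma_0$ and $u=\gamma_0+3\eps$.
Both states have fidelity at least $F_0$, and their diagonals are at distance $3\eps/\sqrt2>2\eps$.
As before, an accurate protocol requires relative entropy at least $2/9$ between the two transcripts.

At each node, $Z\otimes Z$ commutes with the Bell measurement.
The distribution of the complete outcome on $\ket{\Phi_b}\otimes\ket{\Phi_{b'}}$ therefore depends only on $b+b'$.
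For our mixtures, $b+b'$ equals $0$ with probability $(1+u^2)/2$ and equals $e$ otherwise.
The relative entropy of one Bell sample is thus at most
\[
\frac{\big((\gamma_0+3\eps)^2-\gamma_0^2\big)^2}{1-\gamma_0^4}=\cO\big(\eps^2(\gamma_0+\eps)^2\big),
\]
which proves the bound.

(ii) Use the states~\eqref{eq:hard} with the scale $h\equiv(1-F_0)/8$, which lies in $[10\eps,1/8]$.
Then $\mu=\min\{1-\eta,\ 1-\gamma_0-2\eta\}\ge\frac78(1-F_0)>0$.
By Lemma~\ref{lem:round}(b) and Eq.~\eqref{eq:params}, Lemma~\ref{lem:assouad} applies with $I=20\tau^2/\mu=\cO(\eps^4/(1-F_0)^3)$.
\end{proof}

\end{document}
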